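# The cost of independent Choleski pivots in Monte Carlo methods for nondecomposable graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Monte Carlo method of Atay-Kayis & Massam (2005) for the normalising constant of the $G$-Wishart distribution draws the diagonal entries, or pivots, of a Choleski factor independently. We determine what this independence costs when the shape parameter satisfies $\delta\ge3$. For every graph, vertex ordering and scale matrix we find, up to factors depending only on the number $p$ of vertices, how many draws are needed by their method and by the best importance sampler with independent pivots. Consider the worst case over $\delta$ and over scale matrices with condition number at most $\kappa$, with the best ordering allowed. The cost of the best sampler is then bounded in $\kappa$ if and only if $G$ is decomposable. Up to constants depending on $G$, it is $\kappa^{(p-3)/2}$ for the cycle and $\kappa^{\{1/2-o(1)\}p}$ for almost all graphs. The original method needs at least $\kappa^{p-3}$ and $\kappa^{\{1/16-o(1)\}p^2}$ draws respectively. For any fixed $\kappa>1$, the worst-case cost of independent pivots is at least exponential in the number of disjoint chordless four-cycles.

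*Some keywords:* Bartlett decomposition; Condition number; $G$-Wishart distribution; Importance sampling; Minimum fill-in; Normalising constant; Sparsity order.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,p\}$, and let $M^+(G)$ be the cone of positive definite matrices that vanish at the missing edges. Bayesian comparison of graphical Gaussian models under the conjugate prior rests on the integral

$$I_G(\delta,D)=\int_{M^+(G)}g(K)\,dK,\qquad g(K)=|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(KD)\}. \tag{1}$$

For $n$ observations with matrix $U$ of sums of squares and products, the marginal likelihood is proportional to $I_G(\delta+n,D+U)/I_G(\delta,D)$.

Write $K=\phi^T\phi$ with $\phi$ upper triangular, and call the positive numbers $\phi_{11},\dots,\phi_{pp}$ the pivots of $K$. When $G$ is decomposable and suitably ordered, the pivots of a $G$-Wishart matrix are independent (Roverato, 2000). Two standard Monte Carlo methods carry this independence over to arbitrary graphs. Roverato (2002) samples the free part of each row of $\phi$ independently. Atay-Kayis & Massam (2005) write $D^{-1}=T^TT$ and sample the free entries of $\psi=\phi T^{-1}$ as independent chi and standard normal variables. Their distribution is also the proposal in the samplers of Wang & Carvalho (2010) and Mitsakakis et al. (2011).

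Jones et al. (2005) observed that the variance of the second method grows with the size of the prime component and depends on the vertex ordering. Later work has supplied alternatives, including exact series (Uhler et al., 2018), approximations for $D=I$ (Mohammadi et al., 2023) and Markov chain estimators (Bhadra et al., 2024). We know of no earlier lower bound on the number of draws as a function of $D$, nor of one that applies to a whole class of proposals.

We ask how far the method can be improved while its pivots remain independent. The proposal may use any ordering, any marginal distributions for the pivots and any conditional distribution for the other entries, all chosen with knowledge of $\delta$ and $D$. In §3 we show that, for $\delta\ge3$, the least number of draws in this class is governed by the determinant of an explicit $p\times p$ matrix. In the worst case over $\delta$ and $D$, it grows like a power of the condition number. Twice the exponent lies between the sparsity order of $G$ minus one and the minimum fill-in of $G$. The obstruction comes from extreme rays of high rank, studied by Agler et al. (1988): near such a ray many pivots move together, and a product distribution cannot follow them.

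In §4 we find the cost of the original method, and §5 gives examples. Graphs with many vertices are treated in §6.

## 2 Preliminaries: sample sizes and standardised coordinates

Let $S_G$ be the space of symmetric matrices that vanish at the missing edges. Its dimension is $m=p+|E|$. Vertex $i$ has $d_i$ neighbours, of which $\nu_i$ come after it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order.

Throughout, $\delta\ge3$ and $a=\delta-2$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $x\asymp x'$ means $cx'\le x\le Cx'$. These constants depend only on $p$ and, where one has been fixed, on the matrix $\Omega$ introduced in §3.3.

The integral (1) involves only the entries of $D$ on the diagonal and the edges. Exactly one positive definite matrix has those entries and an inverse in $M^+(G)$ (Grone et al., 1984). We replace $D$ by this completion, let $\kappa(D)$ be its condition number, and put $K_0=D^{-1}=T^TT$ with $T=(t_{ij})$ upper triangular.

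Let $\pi=g/I_G$. A proposal is a density $q$ on $S_G$ that is positive on $M^+(G)$, and its weight is $w=\pi/q$. Independent draws $K_1,\dots,K_N$ from $q$ give the estimate $\hat I_N=N^{-1}\sum_l g(K_l)/q(K_l)$, where $g=0$ outside the cone.

**Definition 1.** *The sample size $N(q)$ is the least $N$ for which $E|\hat I_N/I_G-1|\le1/2$. A proposal has independent pivots if it is concentrated on $M^+(G)$ and makes $\phi_{11},\dots,\phi_{pp}$ independent. For a given ordering, $N^*(\delta,D)$ is the least value of $N(q)$ over such proposals.*

The criterion, and the truncation argument in the next lemma, follow Chatterjee & Diaconis (2018).

**Lemma 1.** *For any proposal $q$:*

*(a) if $\pi(\mathcal A)\ge1/2$, then $N(q)\ge1/\{4q(\mathcal A)\}$;*

*(b) $N(q)\ge\frac12\{\int(\pi q)^{1/2}\}^{-2}$;*

*(c) if $\pi(w>b)\le1/8$, then $N(q)\le18b$.*

*Proof.* The ratio $\hat R=\hat I_N/I_G$ has mean one, so $E|\hat R-1|\le1/2$ is equivalent to $E\min(\hat R,1)\ge3/4$. Separating the event that some draw falls in $\mathcal A$ gives $E\min(\hat R,1)\le Nq(\mathcal A)+1-\pi(\mathcal A)$, which proves (a). Part (b) follows from $\min(\hat R,1)\le N^{-1/2}\sum_l w(K_l)^{1/2}$. Truncating $w$ at $b$ gives $E|\hat R-1|\le(b/N)^{1/2}+2\pi(w>b)$. Hence $N(q)\le16b+1$, and (c) follows because $b\ge\pi(w\le b)\ge7/8$. □

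Let $L=T^{-T}S_GT^{-1}$, a space that contains $I$, and make the change of variable

$$K=aT^TYT,\qquad Y=I+a^{-1/2}y,\qquad y\in L. \tag{2}$$

We identify $K$ with $y$ through (2). Under $\pi$, the density $\rho$ of $y$ is proportional to $e^{-W}$, where

$$W(y)=\tfrac a2\{\operatorname{tr}(Y-I)-\log|Y|\}$$

if $Y$ is positive definite and $W=\infty$ otherwise. Set $R=2p^2+7$, $\mathcal S=\{W\le R\}$ and $\mathcal S'=\{W\le R+1\}$.

**Lemma 2.** *The sets $\mathcal S$ and $\mathcal S'$ are convex and contain the ball $\|y\|\le1/2$, and $\pi(\mathcal S)\ge31/32$. On $\mathcal S'$,*

$$\|y\|\le C,\qquad cI\preceq Y\preceq CI,\qquad\rho(y)\asymp1,\qquad\|\nabla W(y)\|\le C.$$

*As $\delta\to\infty$ with $D$ fixed, $\rho$ converges pointwise to the $N(0,2I)$ density on $L$.*

*Proof.* We have $W=\frac a2\sum_j\ell(\lambda_j)$, where $\ell(\lambda)=\lambda-\log(1+\lambda)$ and the $\lambda_j$ are the eigenvalues of $a^{-1/2}y$. Now $\ell(\lambda)\le\lambda^2$ for $|\lambda|\le1/2$, and $\ell(\lambda)\ge\min(\lambda^2,|\lambda|)/4$ for $\lambda>-1$. Since $a\ge1$, it follows that $W\le1/8$ on the ball and $W\ge(\|y\|-p)/8$ everywhere. Thus $\int e^{-W}\asymp1$.

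On $\mathcal S'$ we have $\ell(\lambda_j)\le2R+2$, which bounds the eigenvalues of $Y$ above and below. The gradient of $W$ is the projection of $Y^{-1}y/2$ on $L$. These facts give the displayed bounds.

The function $W$ is convex with $W(0)=0$, so $W(y/2)\le W(y)/2$. Hence $E_\pi e^{W/2}\le2^m$ and $\pi(W>R)\le2^me^{-R/2}\le1/32$. The limit follows from $W(y)\to\|y\|^2/4$ and dominated convergence. □

The Laplace approximation, used for (1) by Lenkoski & Dobra (2011), therefore gives a benchmark.

**Proposition 1.** *The proposal under which $y\sim N(0,2I)$ on $L$ has $N(q)\le C$, for every $G$, $D$ and $\delta\ge3$.*

*Proof.* Its weight is at most $C$ on $\mathcal S$, so Lemma 1(c) applies. □

Ill-conditioning is thus no obstacle to importance sampling as such. Any growth with $\kappa(D)$ found below is due to the form of the proposal.

## 3 Proposals with independent pivots

### 3.1 The matrix $\Gamma(K)$

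For $K=\phi^T\phi\in M^+(G)$ and $B\in S_G$, let $\|B\|_K=\|\phi^{-T}B\phi^{-1}\|$, so that $\|B\|_K^2=\operatorname{tr}(BK^{-1}BK^{-1})$. Let $\Pi_K$ be the orthogonal projection on $L_K=\phi^{-T}S_G\phi^{-1}$, and let $v_j$ be the $j$th column of $\phi^{-1}$. Define the symmetric $p\times p$ matrix $\Gamma(K)$ by

$$x^T\Gamma(K)x=\|\Pi_K\operatorname{diag}(x)\|^2=\max_{B\in S_G,\ \|B\|_K\le1}\Big(\sum_jx_jv_j^TBv_j\Big)^2. \tag{3}$$

It is unchanged when $K$ is multiplied by a positive number.

**Lemma 3.** *(a) $\kappa(K)^{-1}I\preceq\Gamma(K)\preceq I$.*

*(b) $\Gamma(K)x=x$ if and only if $\sum_ix_i\phi_i^T\phi_i\in S_G$, where $\phi_i$ is the $i$th row of $\phi$.*

*(c) If $K$ is block diagonal for a partition of $V$, then so is $\Gamma(K)$. Its blocks are the matrices (3) for the blocks of $K$ and the induced subgraphs.*

*Proof.* The upper bound in (a) is clear, and $x^T\Gamma x=\|x\|^2$ exactly when $\operatorname{diag}(x)\in L_K$. This gives (b).

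For the lower bound, put $\Lambda=\operatorname{diag}(x)$ and $B=(\Lambda K+K\Lambda)/2\in S_G$. Then $\phi^{-T}B\phi^{-1}$ is the symmetric part of $\phi\Lambda\phi^{-1}$. It has diagonal $x$ and norm at most $\kappa(K)^{1/2}\|x\|$, so (3) gives $x^T\Gamma x\ge\|x\|^2/\kappa(K)$.

In (c), $\phi$ is block diagonal too. Therefore $L_K$ is the orthogonal sum of the spaces belonging to the blocks and a space of matrices whose diagonal blocks vanish. □

To connect $\Gamma$ with the pivots, let $Y=\xi^T\xi$ be the Choleski decomposition of $Y$. Let $\Delta_j$ be the $j$th leading principal minor of $Y$, with $\Delta_0=1$, and put

$$P_j(y)=a^{1/2}\log(\Delta_j/\Delta_{j-1}),\qquad P=(P_1,\dots,P_p).$$

Since $\phi=a^{1/2}\xi T$, we have $\phi_{jj}^2=at_{jj}^2\exp(a^{-1/2}P_j)$. The pivots are therefore independent exactly when the $P_j$ are.

The derivative $dP_y$ maps $z\in L$ to the diagonal of $\xi^{-T}z\xi^{-1}$, and $L_K=\xi^{-T}L\xi^{-1}$. By Lemma 2,

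$$dP_0\,dP_0^*=\Gamma(K_0),\qquad c\,\Gamma(K)\preceq dP_y\,dP_y^*\preceq C\,\Gamma(K)\quad(y\in\mathcal S'). \tag{4}$$

In particular $P$ is a submersion, so it has a density under any proposal concentrated on the cone. Also $P(0)=0$, so $\|P\|\le C$ on $\mathcal S$.

### 3.2 The least number of draws

Define

$$J(\delta,D)=\max_{\|y\|\le1/2}|\Gamma(K)|^{1/2},$$

where $K$ is given by (2). We shall show that most of the distribution of $P$ occupies a volume of order $J$, while each coordinate is spread over an interval of length of order one. Bounding the volume of an image through a polynomial Jacobian is an idea from quantitative Sard theory (Yomdin & Comte, 2004). We give a direct argument.

**Lemma 4.** *There is a compact set $\mathcal T\subset\mathcal S$ with $\pi(\mathcal T)\ge15/16$ such that:*

*(a) $\operatorname{vol}P(\mathcal T)\le CJ$;*

*(b) $\pi(y\in\mathcal T,\,P\in\mathcal B)\le CJ^{-1}\operatorname{vol}\{\mathcal B\cap P(\mathcal T)\}$ for Borel sets $\mathcal B\subset\mathbb R^p$;*

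*(c) $\pi(y\in\mathcal T,\,P_j\in\mathcal B)\le C\operatorname{vol}(\mathcal B)$ for every $j$ and Borel sets $\mathcal B\subset\mathbb R$.*

*Proof. Step 1: choice of $\mathcal T$.* Take orthonormal coordinates in $L$. Since $P_1+\dots+P_j=a^{1/2}\log\Delta_j$, the minor of $dP_y$ on a set $\alpha$ of $p$ coordinates has the form $Q_\alpha(y)/\prod_j\Delta_j$. Here $Q_\alpha$ is a polynomial of degree at most $p^2$, and $\Delta_j\asymp1$ on $\mathcal S'$. By (4) and the Cauchy–Binet formula,

$$M=\max_\alpha\max_{\|y\|\le1/2}|Q_\alpha(y)|\asymp J>0.$$

Let $\alpha_0$ attain the maximum. Norms on polynomials of bounded degree are equivalent, so

$$|Q_\alpha|+\|\nabla Q_\alpha\|\le CM\quad\text{on }\mathcal S',\text{ for every }\alpha. \tag{5}$$

The polynomials of degree at most $p^2$ with maximum modulus one on the ball form a compact family, and each vanishes only on a null set. Within a fixed bounded region, the volume of $\{|Q|<\tau\}$ therefore tends to zero with $\tau$, uniformly over this family. As $\rho\le C$ on $\mathcal S$, there is a $\tau>0$ depending only on $p$ for which

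$$\mathcal T=\{y\in\mathcal S:|Q_{\alpha_0}(y)|\ge\tau M\}$$

has probability at least $15/16$.

Write $y=(y',y'')$, where $y'$ holds the coordinates in $\alpha_0$, and let $\Phi(y)=(P(y),y'')$. The absolute Jacobian of $\Phi$ is at most $CM$ on $\mathcal S'$ and at least $cM$ on $\mathcal T$.

*Step 2: proof of (a).* Let $y_0\in\mathcal T$. By Lemma 2 and (5), a ball of radius $c$ about $y_0$ lies in $\mathcal S'$, and $|Q_{\alpha_0}|\ge\tau M/2$ on it. By Cramer's rule, the entries of

$$Z=(\partial P/\partial y')^{-1}\,\partial P/\partial y''$$

are of the form $\pm Q_\alpha/Q_{\alpha_0}$, so they are bounded by $C$ on this ball.

For a unit vector $z\in\mathbb R^{m-p}$, follow the solution of $\dot y'=-Zz$, $\dot y''=z$ from $y_0$. It stays in the ball for a time $c'>0$ depending only on $p$, and $P$ is constant along it. Thus $\Phi(\mathcal S')$ contains the product of $\{P(y_0)\}$ and a ball of radius $c'$ in $\mathbb R^{m-p}$. Fubini's theorem gives

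$$\operatorname{vol}P(\mathcal T)\le C\operatorname{vol}\Phi(\mathcal S')\le CM.$$

If $m=p$, then $\Phi=P$ and this bound is immediate.

*Step 3: proof of (b).* Given $\Phi(y)$, the vector $y'$ solves $p$ polynomial equations $\Delta_j=\text{constant}$, of degrees at most $1,\dots,p$. Points of $\mathcal T$ are nonsingular solutions, so by Bézout's theorem $\Phi$ is at most $p!$-to-one on $\mathcal T$. Since $\rho$ and $y''$ are bounded on $\mathcal T$, the change of variables formula gives (b).

*Step 4: proof of (c).* The derivative of $P_j$ in the direction $I\in L$ is the squared norm of the $j$th column of $\xi^{-1}$, which is at least $c$ on $\mathcal S$. Each line parallel to $I$ meets $\mathcal S$ in an interval, on which $P_j$ increases at rate at least $c$. Integration over these lines gives (c). □

This leads to our main result.

**Theorem 1.** *For every graph, ordering, scale matrix $D$ and $\delta\ge3$,*

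$$N^*(\delta,D)\asymp1/J(\delta,D).$$

*In particular,*

$$c\,|\Gamma(K_0)+\delta^{-1}I|^{-1/2}\le N^*(\delta,D)\le C\,|\Gamma(K_0)|^{-1/2}. \tag{6}$$

*Proof.* Let $q$ have independent pivots, and let $q_j$ be the density of $P_j$ under $q$. The set $\mathcal B_j=\{q_j>b\}$ has length at most $1/b$. By Lemma 4(c), the set

$$\mathcal A=\{y\in\mathcal T:P_j(y)\notin\mathcal B_j\text{ for all }j\}$$

has $\pi(\mathcal A)\ge1/2$ for some $b$ depending only on $p$. Independence and Lemma 4(a) give $q(\mathcal A)\le b^p\operatorname{vol}P(\mathcal T)\le CJ$. Hence $N(q)\ge c/J$ by Lemma 1(a).

Conversely, let $\pi_P$ be the density of $P$ under $\pi$. It is positive almost everywhere, because $P$ is a submersion onto $\mathbb R^p$. Let $\zeta$ be the standard normal density on $\mathbb R^p$, and take $q=\pi\,\zeta(P)/\pi_P(P)$. Under $q$ the $P_j$ are independent standard normal variables.

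The set $\mathcal B=\{\pi_P>b\zeta\}$ has $\zeta$-measure at most $1/b$, and $\zeta\ge c$ on $P(\mathcal T)$. Lemma 4(b) gives $\pi(w>b)\le1/16+C/(Jb)$, so $N(q)\le C/J$ by Lemma 1(c).

Finally, $J\ge|\Gamma(K_0)|^{1/2}$. For $\|y\|\le1/2$ we have $\|dP_y-dP_0\|\le Ca^{-1/2}$, and so $\Gamma(K)\preceq C\{\Gamma(K_0)+\delta^{-1}I\}$ by (4). These two facts give (6). □

The proposal attaining the bound uses the exact conditional distribution given the pivots. It shows that the lower bound is sharp, and we do not offer it as an algorithm.

Suppose that the data come from a precision matrix $K_*\in M^+(G)$. For the posterior, $nK_0\to K_*$ almost surely, so (6) gives $N^*\asymp|\Gamma(K_*)|^{-1/2}$ for all large $n$. Collecting more data does not remove the cost.

### 3.3 Dependence on the condition number

Let $\Omega\in S_G$ be positive semidefinite of rank $r$. Let $X$ have $k=p-r$ orthonormal columns spanning its kernel, and put

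$$F=\{B\in S_G:BX=0\},\qquad h=\dim F.$$

Then $h$ is the dimension of the smallest face of the closure of $M^+(G)$ that contains $\Omega$. We say that $\Omega$ is in *general position* if all its $r\times r$ principal submatrices are nonsingular, or equivalently if any $k$ rows of $X$ are linearly independent.

**Lemma 5.** *Let $0<\epsilon\le1$, and let $K\in M^+(G)$ satisfy $K\preceq2(\Omega+\epsilon I)$. If $\|v_j\|\le C$ for $r$ of the indices $j$, then at least $r-h$ eigenvalues of $\Gamma(K)$ are at most $C\epsilon$.*

*Proof.* We have $K^{-1}\succeq c(I+\epsilon^{-1}XX^T)$, so $\|B\|_K\le1$ implies $\|BX\|\le C\epsilon^{1/2}$. Such a $B$ is within $C\epsilon^{1/2}$ of $F$. Consider the vectors $x$ supported on the $r$ given indices for which $\sum_jx_jv_j^TB_0v_j=0$ for all $B_0\in F$. They form a space of dimension at least $r-h$, and on it (3) gives $x^T\Gamma x\le C\epsilon\|x\|^2$. □

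Two graph parameters enter the next theorem. Let $s(G)$ be the largest value of $\sum_l(r_l-h_l)$ over families of vertex-disjoint induced subgraphs $G_l$ and positive semidefinite matrices $\Omega_l\in S_{G_l}$. Here $r_l$ and $h_l$ are computed within $G_l$, and edges between different subgraphs are allowed.

Let $\operatorname{fill}(G)$ be the least number of edges whose addition makes $G$ decomposable, and let $\omega(G)$ be the size of a largest clique. Put

$$u(G)=\min\{\operatorname{fill}(G),\ p-1-\omega(G)\},$$

with $u(G)=0$ if $G$ is complete.

**Theorem 2.** *(a) Every graph has an ordering for which $N^*(\delta,D)\le C\kappa(D)^{u(G)/2}$ for all $D$ and all $\delta\ge3$.*

*(b) For every $G$ and $\kappa\ge2$ there is a $D$ with $\kappa(D)\le\kappa$ such that, for every ordering and every $\delta\ge3$,*

$$N^*(\delta,D)\ge c\min(\kappa,\delta)^{s(G)/2},$$

*where $c$ depends only on $G$.*

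*(c) If $\Omega$ is in general position and $D=(\Omega+\epsilon I)^{-1}$ with $0<\epsilon\le1$, then $N^*(\delta,D)\ge c\,\epsilon^{-(r-h)/2}$ for every ordering and every $\delta\ge3$.*

*Proof.* (a) By (6) and Lemma 3(a), it suffices to find an ordering in which $\Gamma(K_0)$ has eigenvalue one with multiplicity at least $p-u(G)$.

Add $\operatorname{fill}(G)$ edges to obtain a decomposable graph, and order it so that the later neighbours of each vertex form a complete set. Every row $\phi_i$ is then supported on a complete set of the enlarged graph. The condition in Lemma 3(b) reduces to one linear equation for each added edge, so the multiplicity is at least $p-\operatorname{fill}(G)$.

Alternatively, put a largest clique last. The condition then holds for the coordinate vectors of that clique and for $x=(1,\dots,1)^T$. These are $\omega(G)+1$ independent vectors when $G$ is not complete.

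(b) First let $K=\Omega+\epsilon I$ for any $\Omega$, and let the subscript $[j]$ denote the leading $j\times j$ submatrix. The rank of $\Omega_{[j]}$ exceeds that of $\Omega_{[j-1]}$ for exactly $r$ indices. For such a $j$, every vector in the kernel of $\Omega_{[j]}$ has last coordinate zero. The $j$th coordinate vector $e_j$ therefore lies in the range of $\Omega_{[j]}$. The first $j$ entries of $v_j$ are $\phi_{jj}(\Omega_{[j]}+\epsilon I)^{-1}e_j$ and the others vanish, so $\|v_j\|\le C$ and Lemma 5 applies.

Now take a family attaining $s(G)$. Let $\Omega$ be block diagonal with blocks $\Omega_l$ and zeros elsewhere, scaled so that $\Omega\preceq I$. With $\epsilon=1/(\kappa-1)$, the matrix $K_0=\Omega+\epsilon I$ has condition number at most $\kappa$. By Lemma 3(c) and the preceding paragraph, at least $s(G)$ eigenvalues of $\Gamma(K_0)$ are at most $C/\kappa$. The result follows from (6).

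(c) If $\|y\|\le1/2$, then $K_0/2\preceq K/a\preceq3K_0/2$. The leading $r\times r$ block of $K/a$ is therefore at least $cI$, so the vectors $v_1,\dots,v_r$ belonging to $K/a$ are bounded. Lemma 5 gives $J\le C\epsilon^{(r-h)/2}$, and Theorem 1 applies. □

The sparsity order $\operatorname{ord}(G)$ is the largest rank of an $\Omega$ with $h=1$, so $s(G)\ge\operatorname{ord}(G)-1$. Comparing (a) with (b) thus recovers the known inequality $\operatorname{ord}(G)\le\operatorname{fill}(G)+1$, which Laurent (2001) derives from the dimensions of faces.

**Example 1.** The cycle on $p\ge4$ vertices has sparsity order $p-2$ (Agler et al., 1988). For an explicit matrix, let $\Omega$ have diagonal entries $2\cos(\pi/p)$, entry $-1$ on the edges $(j,j+1)$ and entry $+1$ on the edge $(1,p)$. Its eigenvalues are $2\cos(\pi/p)-2\cos\{(2j+1)\pi/p\}$ for $j=0,\dots,p-1$, so it is positive semidefinite of rank $p-2$.

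The rows of $X$ can be taken proportional to $(\cos(j\pi/p),\sin(j\pi/p))$. Any two of them are independent, so $\Omega$ is in general position. If $B\in F$, each row of $B$ is a linear relation among three consecutive rows of $X$, and hence a multiple of the same row of $\Omega$. Symmetry makes the multiples equal. Thus $h=1$ and $r-h=p-3$.

Define the worst-case cost, with the ordering chosen after seeing $D$, by

$$\mathcal N_G(\kappa)=\sup_{\delta\ge3}\ \sup_{\kappa(D)\le\kappa}\ \min_{\text{orderings}}N^*(\delta,D).$$

**Corollary 1.** *For $\kappa\ge2$, with constants depending on $G$,*

$$c\,\kappa^{s(G)/2}\le\mathcal N_G(\kappa)\le C\kappa^{u(G)/2}.$$

*The function $\mathcal N_G$ is bounded if and only if $G$ is decomposable. For the cycle on $p\ge4$ vertices, $\mathcal N_G(\kappa)\asymp\kappa^{(p-3)/2}$, and this remains true with any $\delta\ge3$ held fixed. No graph on $p$ vertices has a larger order of growth.*

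*Proof.* The displayed bounds are Theorem 2(a) and (b). A decomposable graph has $u(G)=0$. Any other graph contains a chordless cycle of length at least four, so $s(G)\ge1$ by Example 1. Every graph on $p\ge4$ vertices has $u(G)\le p-3$, and Theorem 2(c) gives the matching lower bound for the cycle. □

## 4 The method of Atay-Kayis & Massam

### 4.1 The number of draws

For an upper triangular $T'$ with positive diagonal, let $q_{T'}$ be the proposal under which the free entries of $\psi=\phi T'^{-1}$ are independent, with $\psi_{ii}^2\sim\chi^2_{\delta+\nu_i}$ and $\psi_{ij}\sim N(0,1)$ on the edges. The method of Atay-Kayis & Massam is importance sampling from $q_{T'}$, where $T'$ is the Choleski factor of the inverse of the scale matrix supplied, whether or not that matrix has been completed. For $T'=T$, its weight is proportional to

$$f_T=\exp\Big(-\tfrac12\sum_{i<j,\ (i,j)\notin E}\psi_{ij}^2\Big).$$

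Let $\mathcal H(D)$ be the determinant of the quadratic form $\operatorname{tr}(BDBD)$ in an orthonormal basis of $S_G$, and put

$$A(D)=\mathcal H(D)^{1/2}\prod_{i=1}^pt_{ii}^{\,d_i+2}.$$

Up to a constant, $\mathcal H(D)$ is the Isserlis determinant in a formula for $I_G$ conjectured by Roverato (2002) and disproved by Wong et al. (2025). We do not use that formula.

**Theorem 3.** *For every graph, ordering, scale matrix $D$ and $\delta\ge3$,*

$$N(q_T)\asymp A(D),\qquad N(q_{T'})\ge cA(D)\quad\text{for every }T'.$$

*Moreover, $E(f_T)\to1/A(D)$ as $\delta\to\infty$, where the expectation is under $q_T$.*

*Proof.* Put $\mu_i=d_i-\nu_i+1$, so that $\sum_i\mu_i=m$ and $\sum_i(d_i+2)=2m$. By Lemmas 1 and 3 of Atay-Kayis & Massam (2005), the Jacobian from the free entries of $\psi$ to those of $K$ is $2^p\prod_i\phi_{ii}^{\nu_i+1}(t'_{ii})^{\mu_i}$. Since $t'_{ii}=\phi_{ii}/\psi_{ii}$,

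$$q_{T'}(K)=2^{-p}\prod_{i=1}^p\frac{\psi_{ii}^{\mu_i}\,\eta_{\delta+\nu_i}(\psi_{ii})}{\phi_{ii}^{d_i+2}}\prod_{i<j,\ (i,j)\in E}\frac{e^{-\psi_{ij}^2/2}}{(2\pi)^{1/2}}, \tag{7}$$

where $\eta_n$ is the chi density on $n$ degrees of freedom.

By Stirling's formula, $x^{\mu_i}\eta_{\delta+\nu_i}(x)\le Ca^{\mu_i/2}$ for all $x>0$. A matching lower bound holds when $x\ge c$ and $|x-a^{1/2}|\le C$. On $\mathcal S$ we have $\phi_{ii}\asymp a^{1/2}t_{ii}$, and so

$$q_{T'}(K)\le Ca^{-m/2}\prod_it_{ii}^{-(d_i+2)}.$$

When $T'=T$, we have $\psi=a^{1/2}\xi$. On $\mathcal S$ this gives $\|\psi-a^{1/2}I\|\le C$ and $\psi_{ii}\ge c$, so the reverse inequality also holds, with another constant.

On the other hand, (2) gives

$$\pi(K)=2^{|E|/2}a^{-m/2}\mathcal H(D)^{1/2}\rho(y). \tag{8}$$

Hence, on $\mathcal S$, $w\ge cA(D)$ for every $T'$, and $w\le CA(D)$ for $T'=T$. Lemma 1(a) with $\mathcal A=\mathcal S$, together with Lemma 1(c), gives the bounds on the sample size.

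Finally, $w=f_T/E(f_T)$ and $f_T=1$ at $y=0$, so $E(f_T)=q_T(aK_0)/\pi(aK_0)$. As $\delta\to\infty$, $\eta_{\delta+\nu_i}(a^{1/2})\to\pi^{-1/2}$ and $\rho(0)\to(4\pi)^{-m/2}$. Substitution in (7) and (8) gives the limit. □

Thus no other completion of the scale matrix, and no other triangular transformation, improves on $T$ by more than a factor depending on $p$.

### 4.2 Nearly singular precision matrices

**Proposition 2.** *Let $\Omega$ be in general position with $1\le r<p$, and let $D=(\Omega+\epsilon I)^{-1}$ with $0<\epsilon\le1$. Then $A(D)\asymp\epsilon^{-\gamma/2}$, where*

$$\gamma=m-h+\tfrac12k(k+1)-\sum_{i=r+1}^p(d_i+2). \tag{9}$$

*Proof.* The $j$th leading minor of $\Omega+\epsilon I$ is of order $\epsilon^{\max(j-r,0)}$. Hence $t_{ii}^2\asymp1$ for $i\le r$, and $t_{ii}^2\asymp\epsilon$ for $i>r$.

Let $x_j^T$ be the $j$th row of $X$. Row $i$ of $\Omega$ is a nontrivial linear relation among the $x_j$ with $j$ equal or adjacent to $i$. By general position, these vectors span $\mathbb R^k$.

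Suppose that a symmetric $k\times k$ matrix $Q$ is orthogonal to $X^TBX$ for all $B\in S_G$. Then $x_j^TQx_i=0$ whenever $j$ is equal or adjacent to $i$. It follows that $Qx_i=0$ for every $i$, and so $Q=0$. The map $B\mapsto X^TBX$ therefore has rank $k(k+1)/2$.

Since $D$ lies between constant multiples of $I+\epsilon^{-1}XX^T$,

$$\operatorname{tr}(BDBD)\asymp\|B\|^2+\epsilon^{-1}\|BX\|^2+\epsilon^{-2}\|X^TBX\|^2.$$

Take a basis adapted to the subspaces $F\subset\{B\in S_G:X^TBX=0\}\subset S_G$. In it, the form is comparable to a diagonal form with $h$ entries equal to $1$, $k(k+1)/2$ entries equal to $\epsilon^{-2}$ and all others equal to $\epsilon^{-1}$. Hence $\mathcal H(D)\asymp\epsilon^{-\{m-h+k(k+1)/2\}}$, which gives (9). □

## 5 Some examples

### 5.1 The four-cycle

Suppose that the missing edges are $(1,4)$ and $(2,3)$, and write $K_0=(K_{ij})$. The operator $B\mapsto DBD$ on symmetric $4\times4$ matrices has determinant $|K_0|^{-5}$ and inverse $B\mapsto K_0BK_0$. Jacobi's identity for complementary minors then gives

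$$A(D)^2=\frac{K_{11}K_{22}K_{33}K_{44}-(K_{12}K_{34}+K_{13}K_{24})^2}{|K_0|}.$$

Atay-Kayis & Massam (2005, Table 1) estimated $E(f_T)$ by simulation for three matrices on this graph. Their values vary greatly with $T$ and little with $\delta$. The limit in Theorem 3 accounts for them.

| Matrix | Reported, $\delta=3$ | Reported, $\delta=10$ | Limit $1/A(D)$ |
|---|---|---|---|
| $T_1$ | 0.120 | 0.122 | 0.125 |
| $T_2$ | 0.0170 | 0.0165 | 0.0176 |
| $T_3$ | 0.222 | 0.229 | 0.239 |

### 5.2 Longer cycles

For the matrix of Example 1 we have $m=2p$, $h=1$ and $k=2$, so $\gamma=2(p-3)$. Take $D=(\Omega+\epsilon I)^{-1}$, whose condition number $\kappa$ is of order $1/\epsilon$. For every $\delta\ge3$, and with the best ordering in each case:

- the original method needs of order $\kappa^{p-3}$ draws;
- the best proposal with independent pivots needs of order $\kappa^{(p-3)/2}$ draws;
- the proposal of Proposition 1 needs a bounded number of draws.

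On these matrices, keeping the pivots independent allows a square-root improvement and nothing more.

### 5.3 Nearly intrinsic autoregressions

Let $G$ be connected, with $p\ge2$, and let $\Omega$ be its Laplacian. Then $k=1$ and $m-h=p$, so $\gamma=p-1-d_p$. For $D=(\Omega+\epsilon I)^{-1}$, the original method therefore needs of order $\epsilon^{-(p-1-d_p)/2}$ draws. This is unbounded as $\epsilon\to0$ unless the last vertex is adjacent to all the others.

## 6 Graphs with many vertices

A property holds for almost all graphs if the proportion of graphs on $p$ vertices that have it tends to one. In almost all graphs, every degree and the vertex connectivity are $\{1/2+o(1)\}p$, while $\omega(G)=O(\log p)$ (Bollobás, 2001). Such graphs are prime, so decomposition into prime components gives no help.

**Corollary 2.** *Fix $\beta>0$. For almost all graphs the following hold for every $\kappa\ge2$, with constants depending on $G$.*

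*(a) $c\,\kappa^{(1/2-\beta)p}\le\mathcal N_G(\kappa)\le C\kappa^{p/2}$.*

*(b) There is a $D$ with $\kappa(D)\le\kappa$ such that $N(q_{T'})\ge c\,\kappa^{(1/16-\beta)p^2}$ for every $\delta\ge3$, every ordering and every $T'$.*

*Proof.* (a) Fix an integer $\ell\ge4$ and let $p$ be large. By greedy selection, any set of at least $p/\ell$ vertices contains $c_\ell p^2$ subsets of size $\ell$, no two of which share more than one vertex. In a uniformly chosen graph, these subsets induce cycles independently, each with probability at least $2^{-\ell^2}$.

A union bound over at most $2^p$ sets shows that, in almost all graphs, every set of at least $p/\ell$ vertices contains a chordless $\ell$-cycle. Removing such cycles one at a time and using Example 1, we obtain

$$s(G)\ge(1-1/\ell)(1-3/\ell)p.$$

Now take $\ell$ large and apply Corollary 1.

(b) Let $k$ be the connectivity of $G$. Lovász et al. (1989) proved that the vertices of a $k$-connected graph can be assigned vectors in $\mathbb R^{p-k}$, any $p-k$ of them linearly independent, with nonadjacent vertices receiving orthogonal vectors. Their Gram matrix $\Omega$ lies in $S_G$ and is in general position with rank $p-k$.

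Row $i$ of any $B\in F$ is a relation among $d_i+1$ vectors that span $\mathbb R^k$. Hence $h\le\sum_i(d_i+1-k)=o(p^2)$. By (9), in every ordering,

$$\gamma=\{\tfrac14+\tfrac18-\tfrac14+o(1)\}p^2.$$

Scale $\Omega$ so that $\Omega\preceq I$, take $\epsilon=1/(\kappa-1)$, and apply Proposition 2 and Theorem 3. □

So far the constants have depended on the graph. Our last bound has no such constant, and it shows that poor conditioning is not needed when $p$ is large.

**Theorem 4.** *For every $\kappa>1$ there is a $\theta>1$, depending only on $\kappa$, with the following property. If $G$ contains $n_4$ vertex-disjoint chordless four-cycles, then there is a $D$ with $\kappa(D)\le\kappa$ such that, for every ordering,*

$$\liminf_{\delta\to\infty}N^*(\delta,D)\ge\tfrac12\theta^{\,n_4}.$$

*Proof.* Let $K_0$ have unit diagonal, the entry $b=(\kappa-1)/\{2(\kappa+1)\}$ on the edges of the cycles, and zeros elsewhere. Its eigenvalues lie in $[1-2b,1+2b]$, so $\kappa(D)\le\kappa$. By Lemma 3(c), $\Gamma(K_0)$ has one block for each cycle.

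None of these blocks is diagonal. Each fixes $(1,1,1,1)^T$ by Lemma 3(b), so a diagonal block would be the identity. Lemma 3(b) would then make the first row of the cycle's Choleski factor vanish at one of the two nonadjacent neighbours of its first vertex. Both of those entries equal $b$, a contradiction.

As $\delta\to\infty$, $P(y)$ converges locally uniformly to the diagonal of $y$. By Lemma 2 and (4), $P$ converges in distribution under $\pi$ to $N\{0,2\Gamma(K_0)\}$. In each cycle, choose two coordinates with nonzero limiting correlation, and let $\sigma$ be the vector of the $2n_4$ signs of these coordinates.

In the limit, the pairs of signs are independent, each sign is symmetric, and the $l$th pair has a correlation $\tau_l\ne0$. A cycle has only 24 orderings, so $|\tau_l|$ is bounded below in terms of $\kappa$. The matrix of square roots of the four probabilities of the $l$th pair has largest singular value

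$$\lambda_l=\tfrac12\{(1+\tau_l)^{1/2}+(1-\tau_l)^{1/2}\}\le\theta^{-1/2},$$

for some $\theta>1$ depending only on $\kappa$.

If $q$ has independent pivots, all the signs are independent under $q$. The Cauchy–Schwarz inequality then gives

$$\int(\pi q)^{1/2}\le\sum_\sigma\{\pi(\sigma)q(\sigma)\}^{1/2}\le\prod_l\lambda_l+o(1),$$

uniformly in $q$. Lemma 1(b) completes the proof. □

A square lattice with an even side has $n_4=p/4$, and the proof of Corollary 2 shows that almost all graphs have $n_4\sim p/4$. On these graphs the cost is exponential in $p$ for large $\delta$, even for suitable scale matrices arbitrarily close to the identity.

All our lower bounds rest on Lemma 1(a) and (b), whose proofs do not use independence between draws. Stratified, antithetic and randomised quasi-Monte Carlo sampling from the same proposals therefore cannot avoid them. The bounds do not apply to annealing or to Markov chain estimators. We have not determined the exponent in Corollary 1 for graphs with $s(G)<u(G)$, nor the dependence on $p$ of the constant in Proposition 1.
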